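\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hq}{\mathbb{H}_q}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Global exact controllability of the CBF equations]{Global exact controllability of the convective Brinkman-Forchheimer equations with non-polynomial drag to smooth states flat at the wall}
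\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study which states can be reached exactly by the convective Brinkman-Forchheimer (CBF) equations
\[
\partial_t u-\mu\Delta u+(u\cdot\nabla)u+\alpha u+\beta|u|^{r-1}u+\nabla p=0
\]
in a smooth bounded domain of $\R^d$ ($d=2,3$), where $\mu,\beta>0$, $\alpha\geq0$ and $r>1$. The walls are no-slip. The control consists of finitely many bounded flow rates, imposed on a small piece of the boundary or through sources and sinks in a small subdomain. The final state is the velocity left when the control is shut off. Suppose that $r$ is not an odd integer, as in Forchheimer's law $r=2$. We prove that any solenoidal initial velocity in $L^{2dr}$ can be steered, in any time $T>0$, exactly to any solenoidal field which is sufficiently smooth and vanishes to sufficiently high order on the boundary. In particular, all solenoidal test fields are reachable, although the system is parabolic. The size of the control grows at most polynomially in $1/T$. The condition on $r$ is sharp: for odd integers $r$, every reachable state is real analytic away from the control region.
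\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

Let $\Omega\subset\R^d$ ($d=2,3$) be a bounded connected open set with $C^\infty$ boundary and outward unit normal $n$. For $T>0$, put $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. The convective Brinkman-Forchheimer (CBF) equations for the velocity $u$ and the pressure $p$ of a fluid in a porous medium read
\begin{equation}\label{cbf}
\partial_t u-\mu\Delta u+(u\cdot\nabla)u+\alpha u+\beta N(u)+\nabla p=0\ \text{ in }Q,\qquad N(\xi):=|\xi|^{r-1}\xi .
\end{equation}
Here $\mu>0$, $\alpha\geq0$ and $\beta>0$ are the Brinkman, Darcy and Forchheimer coefficients, and $r>1$. Forchheimer's drag law corresponds to $r=2$.

We act on the fluid by injecting and withdrawing it in a non-empty set $\omega$, which may be arbitrarily small. We fix \emph{profiles} $\sigma_1,\dots,\sigma_m\in C_c^\infty(\omega)$ with zero integral and set $\vartheta(x,t)=\sum_{i}c_i(t)\sigma_i(x)$. The control is the vector of flow rates $c=(c_1,\dots,c_m)\in L^\infty(0,T;\R^m)$. Two situations are treated together:
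\begin{itemize}
\item[(B)] \emph{Boundary control:} $\omega$ is relatively open in $\partial\Omega$, $\ \nabla\cdot u=0$ in $Q$, and $u=\vartheta n$ on $\Sigma$.
\item[(W)] \emph{Control by wells:} $\omega$ is open in $\Omega$, $\ \nabla\cdot u=\vartheta$ in $Q$, and $u=0$ on $\Sigma$.
\end{itemize}

\subsection{Statement of the problem}
Throughout, $q:=2dr$ and
\[
\cV=\{u\in C_c^\infty(\Omega)^d:\nabla\cdot u=0\},\qquad \Hq=\text{the closure of }\cV\text{ in }L^q(\Omega)^d .
\]
We write $P$ for the Helmholtz projection, $\|\cdot\|_q$ for the $L^q$ norm, $|\cdot|_k$ for a $C^k$ norm, and $B_\rho$ for the ball of radius $\rho$ about the origin. We denote by $\cC^k$ the Banach space of fields in $C^k(\R^d)^d$ that vanish outside $\Omega$, and we put $\delta(x)=\min\{1,\operatorname{dist}(x,\partial\Omega)\}$.

Each profile $\sigma$ has a potential $h\in C^\infty(\overline\Omega)$, unique up to a constant, given by
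\begin{equation}\label{pot}
\Delta h=0,\ \ \partial_nh=\sigma\ \text{ in case (B)},\qquad \Delta h=\sigma,\ \ \partial_nh=0\ \text{ in case (W)}.
\end{equation}
Let $Z(x)$ be the $d\times m$ matrix with columns $\nabla h_1(x),\dots,\nabla h_m(x)$. The Helmholtz decomposition of the velocity is
\[
u(t)=v(t)+Zc(t),\qquad v=Pu .
\]
The potential part $Zc$ follows the control instantaneously. The part $v$ is continuous in time and is the state of the system, as is usual for rough boundary data \cite{Ray}. Solutions $v\in C([0,T];\Hq)$ are defined in Section \ref{sec2}; they are unique.

We say that $u_1$ is \emph{reachable from $u_0$ in time $T$} if, for some $c\in L^\infty(0,T;\R^m)$, the solution with $v(0)=u_0$ exists on $[0,T]$ and satisfies $v(T)=u_1$. If the control is then shut off, that is, $c(t)=0$ for $t\geq T$, we have $u(T)=u_1$, and the fluid goes on as the uncontrolled solution issued from $u_1$.

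Kumar and Mohan \cite{KM} proved that, for $r=3$, the CBF equations are locally exactly controllable to bounded trajectories by a localized body force. They aim at trajectories because dissipation is expected to exclude arbitrary targets, a standard point of view for parabolic equations (see \cite[Section 2.10]{Mar}). We ask whether this expectation is correct for smooth targets: \emph{is every field in $\cV$ reachable?}

\subsection{Main results and application}
The answer depends on whether the drag $N$ is a polynomial.

\begin{theorem}\label{thm1}
In each of the cases \textup{(B)} and \textup{(W)}, there exist finitely many profiles $\sigma_1,\dots,\sigma_m$, depending only on $\Omega$ and $\omega$, with the following property. Assume that $r>1$ is not an odd integer. Then there is an integer $K=K(\Omega,\omega,r)$ such that every divergence-free $u_1\in\cC^K$ is reachable from every $u_0\in\Hq$ in every time $T>0$.

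The control can be chosen smooth on $[0,T)$ and zero near $t=0$. If $\|u_0\|_q+|u_1|_K\leq R$ and $T\leq1$, it can also be chosen to satisfy
\[
\|c\|_{L^\infty(0,T)}\leq C\,T^{-2K},\qquad C=C(R,\Omega,\omega,r,\mu,\alpha,\beta).
\]
\end{theorem}

Since $H_0^{K+2}(\Omega)^d\subset\cC^K$, any two elements of the Hilbert space $\{u\in H_0^{K+2}(\Omega)^d:\nabla\cdot u=0\}$ can thus be joined in any time. The next theorem shows that the theorem fails for odd $r$, and that the control cannot in general be continuous up to $t=T$.

\begin{theorem}\label{thm2}
Let $r>1$, let the profiles be arbitrary, and let $v$ be a solution on $[0,T]$ with a control $c\in L^\infty(0,T;\R^m)$.
\begin{itemize}
\item[(i)] If $r$ is an odd integer, then $v(T)$ is real analytic in $\Omega\setminus\overline\omega$.
\item[(ii)] If $c(t)$ has a limit as $t\uparrow T$, then $v(T)$ is real analytic on a dense open subset of $\Omega\setminus\overline\omega$.
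\end{itemize}
\end{theorem}

A non-zero field with compact support in a ball contained in $\Omega\setminus\overline\omega$ is not analytic. Hence we obtain the following dichotomy.

\begin{corollary}
Assume that $\Omega\setminus\overline\omega\neq\emptyset$, and fix $u_0\in\Hq$ and $T>0$. There is a finite family of profiles for which all of $\cV$ is reachable from $u_0$ in time $T$ if and only if $r$ is not an odd integer.
\end{corollary}

Thus the expectation in \cite{KM} is correct for the cubic drag considered there, but it is false for Forchheimer's law when the flow rates are the controls.

\begin{remark}
Our controls are not the square integrable body forces of \cite{KM}. If in case (W) we write $\sigma_i=\nabla\cdot g_i$ with $g_i$ compactly supported, then $u-\sum c_ig_i$ is a solenoidal flow driven by a force which contains the distributions $c_i'$. We do not treat external forces, or targets that vanish only to low order on $\partial\Omega$. The integers $m$ and $K$ are not optimized.
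\end{remark}

\noindent\textbf{Stopping the flow.} The choice $u_1=0$ shows that, for $r$ not an odd integer, finitely many fixed actuators bring any flow in $\Hq$ exactly to rest, in any time and at polynomial cost. If $d=2$, or if $d=3$ and $r<3$, initial data of finite energy can be steered as well. Indeed, an uncontrolled weak solution belongs to $H_0^1$ at arbitrarily small times. For $d=2$ this space is contained in $L^q$. For $d=3$ one continues with the local strong solution, which belongs to $H^2\subset L^q$ at almost every time.

\subsection{Strategy and literature review}
The drag is singular at $\xi=0$ unless $r$ is odd. Through the potential part $Zc$, the control can place a stagnation point anywhere in $\Omega$, and so it can create small scales far from $\omega$. We use this in three steps.
\begin{itemize}
\item If $c$ oscillates rapidly with a distribution $\nu$ of mean zero, then in the limit the drag is replaced by its average $\int N(v+Zc)\dd\nu(c)$, which is \emph{linear} in $\nu$.
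\item For small $w$ we solve the linear equation
\begin{equation}\label{lin}
\cT_w\phi(x):=\int_{\R^m}N\big(w(x)+Z(x)c\big)\phi(c)\dd c=g(x),\qquad x\in\Omega,
\end{equation}
exactly, with $\phi$ bounded and compactly supported. The left-hand side depends only on the Fourier transform of $\phi$ on the subspace $Z(x)^\top\R^d$. We choose the profiles so that, with the origin removed, these subspaces form an embedded manifold, on which the Fourier transform can be prescribed.
\item It follows that the target is an equilibrium of an averaged system. By perturbing $\nu$ we halve the distance to the target in any short time, and we repeat this on intervals accumulating at $T$.
\end{itemize}

Local exact controllability to trajectories, as in \cite{KM}, rests on Carleman estimates developed for the Navier-Stokes equations \cite{Im,FGIP}. For those equations with no-slip walls, global exact controllability to trajectories and global approximate controllability were recently obtained by Huang, Liu and Zhuo \cite{HLZ} and by Liao, L\"u, Wang and Zhang \cite{LLWZ}, with infinite-dimensional controls. With finitely many controls, the method of Agrachev and Sarychev \cite{AS} gives approximate controllability and exact controllability of finite-dimensional projections \cite{Sh}. Buffe, Duca and Parada \cite{BDP} proved approximate controllability on the torus with finitely many localized forces. The proof of Theorem \ref{thm2}(i) also applies to $\beta=0$, so Theorem \ref{thm1} has no analogue for the Navier-Stokes equations.

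Exactly reachable states have been studied for the heat equation in \cite{MRR,SW}, and for semilinear heat equations with analytic nonlinearity by Laurent and Rosier \cite{LR} and by Ervedoza and Tendani-Soler \cite{ET}. In these works the reachable states are holomorphic functions. We know of no earlier parabolic system in which a control confined to a small fixed region reaches all test fields.

Several of our tools are borrowed. Relaxed controls are classical \cite{Wa}, and are also used in \cite{AS}. Potential flows enter the control of fluids with Coron's work \cite{Co}. Lemma \ref{runge} is a standard Runge-type argument; compare \cite[Lemma 2.2]{LLWZ}. Iteration on accumulating time intervals is familiar from \cite{LeR}; see \cite{Mar}. The role of non-polynomiality, and the Fourier analysis of \eqref{lin}, are suggested by the theory of ridge functions and neural networks \cite{LLPS,Ca}. Theorem \ref{thm2} is a variant of Kahane's theorem \cite{Ka}, which we prove by Angenent's parameter trick \cite{An} in the local form of \cite{EPS}.

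\subsection{Organization of the article}
Section \ref{sec2} introduces solutions and the averaged system. In Section \ref{sec3} we choose the profiles and prove an embedding inequality. Equation \eqref{lin} is solved in Section \ref{sec4}. Theorems \ref{thm1} and \ref{thm2} are proved in Section \ref{sec5}.

\section{Well-posedness and Relaxation}\label{sec2}

\subsection{Well-posedness}
Let $A=-\mu P\Delta$ be the Dirichlet Stokes operator in $\Hq$, and let $S(t)=e^{-tA}$. Put $q_0=q/(r+1)>d$ and $\X=W^{-1,q_0}(\Omega)^d$. We use the following consequences of Giga's theorems \cite{Gi1,Gi2}. The semigroup is analytic and, for $t>0$,
\begin{equation}\label{semi}
\|S(t)\|_{\mathcal L(\Hq)}+t\|AS(t)\|_{\mathcal L(\Hq)}\leq C,\qquad \|S(t)PF\|_q\leq Ct^{-3/4}\|F\|_{\X}.
\end{equation}
The exponent is the usual one, $\frac12+\frac d2(\frac1{q_0}-\frac1q)=\frac34$. The operator $S(t)P$ is defined on $\X$ by duality and annihilates gradients. Moreover, $\Hq\cap C^\infty(\overline\Omega)^d$ is contained in the domain of $A^\eps$ for $0<\eps<1/(2q)$.

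Let $D(x)$ be the matrix whose $i$-th column is the smooth solution of the steady Stokes system with zero force and with the data (B) or (W) for $\vartheta=\sigma_i$. Put $Y=PD=D-Z$. By the last property, $\|AS(t)Y\|_q$ is integrable near $t=0$.

The field $u-Dc=v-Yc$ is solenoidal and vanishes on the boundary, and $P\Delta D=0$. Hence the projection of \eqref{cbf} is $\partial_tv+A(v-Yc)+P\cF(v,c)=0$, where
\[
\cF(v,c)=\nabla\cdot(u\otimes u)-u\,\nabla\cdot(Zc)+\alpha u+\beta N(u),\qquad u=v+Zc .
\]

\begin{definition}
A \emph{solution} on $[0,T]$ with control $c\in L^\infty(0,T;\R^m)$ is a function $v\in C([0,T];\Hq)$ such that
\begin{equation}\label{mild}
v(t)=S(t)v(0)+\int_0^t\Big[AS(t-s)Yc(s)-S(t-s)P\cF(v(s),c(s))\Big]\dd s,\qquad 0\leq t\leq T.
\end{equation}
\end{definition}

By H\"older's inequality, $\cF:\Hq\times\R^m\to\X$ is Lipschitz on bounded sets. Both kernels in \eqref{mild} are integrable. The contraction principle therefore gives a unique maximal solution for each $v(0)\in\Hq$, which exists as long as it stays bounded in $\Hq$. Solutions on adjacent intervals can be concatenated. The velocity $u=v+Zc$ satisfies \eqref{cbf} when tested against fields in $\cV$.

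\subsection{Relaxation}
Let $\cP(\Lambda)$ be the set of probability measures on $\overline{B_\Lambda}\subset\R^m$ with $\int c\dd\nu(c)=0$. For $\nu\in\cP(\Lambda)$, put
\[
\cG(v,\nu)=\nabla\cdot(v\otimes v)+\alpha v+\beta\int N(v+Zc)\dd\nu(c).
\]
This differs from $\int\cF(v,c)\dd\nu(c)$ by a gradient, because the terms linear in $c$ have mean zero and $(Zc\cdot\nabla)Zc=\frac12\nabla|Zc|^2$. For a piecewise constant map $s\mapsto\nu_s\in\cP(\Lambda)$, the \emph{averaged system} is
\begin{equation}\label{av}
\bar v(t)=S(t)\bar v(0)-\int_0^tS(t-s)P\cG(\bar v(s),\nu_s)\dd s .
\end{equation}
It has the same local existence and continuation properties as \eqref{mild}.

\begin{lemma}\label{relax}
Let $\bar v\in C([0,\tau];\Hq)$ solve \eqref{av}, and let $\eps>0$. There is $c\in C_c^\infty((0,\tau);\R^m)$ with $|c|\leq\Lambda$ such that the solution with $v(0)=\bar v(0)$ exists on $[0,\tau]$ and satisfies $\|v-\bar v\|_q\leq\eps$ there.
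\end{lemma}

\begin{proof}
On each interval where $\nu_s$ is constant, choose finitely supported probability measures $\nu^j$ on $\overline{B_\Lambda}$ converging weakly to $\nu_s$. Divide the interval into $j$ equal parts. On each part, let $c^j$ run through the atoms of $\nu^j$, for times proportional to their weights. After a change on a set of measure at most $1/j$, we have $c^j\in C_c^\infty((0,\tau);\R^m)$ and $|c^j|\leq\Lambda$. Then
\[
\int_0^\tau\Phi(s,c^j(s))\dd s\to\int_0^\tau\!\!\int\Phi(s,c)\dd\nu_s(c)\dd s\ \text{ in }\Hq,\qquad\Phi\in L^1\big(0,\tau;C(\overline{B_\Lambda};\Hq)\big).
\]
This is clear when $\Phi$ is a step function of $s$, and follows in general by density.

Let $\bar v^j(t)$ be the right-hand side of \eqref{mild} evaluated at $(\bar v,c^j)$. By the above, $\bar v^j(t)\to\bar v(t)$ for every $t$. The convergence is uniform, since convolutions of an integrable kernel with uniformly bounded functions are equicontinuous. As long as the solution $v^j$ with control $c^j$ stays within distance $1$ of $\bar v$, we have
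\[
\|v^j(t)-\bar v(t)\|_q\leq\sup_{[0,\tau]}\|\bar v^j-\bar v\|_q+C\int_0^t(t-s)^{-3/4}\|v^j(s)-\bar v(s)\|_q\dd s .
\]
Gronwall's inequality for singular kernels gives the conclusion for large $j$.
\end{proof}

\section{Potential Flows and an Embedding Inequality}\label{sec3}

Nothing in this section depends on $r,\mu,\alpha$ or $\beta$.

\subsection{Potentials with prescribed jets}
Fix an integer $J\geq0$. By a \emph{$J$-jet} at a point $x\in\Omega$ we mean a harmonic Taylor polynomial of degree at most $J$ at $x$. By a $J$-jet at $x\in\partial\Omega$ we mean a Taylor polynomial of degree at most $J$ of a function on $\partial\Omega$.

\begin{lemma}\label{runge}
Let $\Xi\subset\overline\Omega$ be finite, and let $\omega'$ be a non-empty open subset of $\omega$ with $\overline{\omega'}\cap\Xi=\emptyset$. Given a $J$-jet at each point of $\Xi$, there is a solution $h$ of \eqref{pot}, for some profile $\sigma\in C_c^\infty(\omega')$, which has these jets.
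\end{lemma}

\begin{proof}
Let $\ell$ be a linear functional on the finite-dimensional space of jets which vanishes on all such $h$. We must show that $\ell=0$. Write $\ell$ as a combination of derivatives at the points of $\Xi$. Constants are potentials, so $\ell(1)=0$.

Let $G(x,y)$ be the Neumann function of $\Omega$, which is smooth on $\overline\Omega\times\overline\Omega$ off the diagonal, and let $U(y)=\ell(G(\cdot,y))$. Since $\ell(1)=0$, the function $U$ is harmonic in $\Omega\setminus\Xi$. Also $\partial_nU=0$ on $\partial\Omega\setminus\Xi$, and
\begin{equation}\label{green}
\ell(h)=-\int_\Omega U\Delta h+\int_{\partial\Omega}U\partial_nh
\end{equation}
for all $h\in C^\infty(\overline\Omega)$ such that $\Delta h$ and $\partial_nh$ vanish near $\Xi$. Thus $U$ is orthogonal to all profiles in $\omega'$, so it is constant on $\omega'$. By unique continuation (from Cauchy data in case (B)), $U$ is constant in the connected set $\Omega\setminus\Xi$. Hence the right-hand side of \eqref{green} is always zero.

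It follows that $\ell(h)=0$ whenever $\partial_nh=0$ on $\partial\Omega$ and $\Delta h$ vanishes to infinite order on $\Xi$. Indeed, $\Delta h$ is then a limit in $C^\infty(\overline\Omega)$ of functions with zero mean that vanish near $\Xi$, and the solution of the Neumann problem depends continuously on its data.

Every family of jets is attained by such an $h$. At an interior point, cut off the harmonic polynomial. On the boundary, choose any smooth trace. The conditions $\partial_nh=0$ and $\Delta h=0$ determine all the normal derivatives recursively, and Borel's lemma provides a function with these derivatives, supported in a thin collar. Therefore $\ell=0$.
\end{proof}

\subsection{The embedding inequality}
Define $\cZ:\overline\Omega\times\R^d\to\R^m$ by
\[
\cZ(x,\eta)=Z(x)^\top\eta=\big(\eta\cdot\nabla h_i(x)\big)_{1\leq i\leq m}.
\]

\begin{theorem}\label{embed}
There are profiles $\sigma_1,\dots,\sigma_m$, an integer $J\geq1$ and $C>0$ such that
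\begin{equation}\label{E}
|\cZ(x,\eta)-\cZ(y,\zeta)|\geq C^{-1}\delta(x)^J\min\{1,|x-y|+|\eta-\zeta|\}
\end{equation}
for all $x,y\in\Omega$, $1\leq|\eta|\leq4$ and $\zeta\in\R^d$.
\end{theorem}

\begin{proof}
Adding profiles increases the left-hand side. By compactness, it suffices to find, for each $(x_0,y_0)\in\overline\Omega\times\overline\Omega$, finitely many potentials for which \eqref{E} holds when $(x,y)$ is near $(x_0,y_0)$. We take their profiles in a set $\omega'$ whose closure avoids $x_0$ and $y_0$. Near these two points the potentials are then harmonic, with zero normal derivative on $\partial\Omega$. Put
\[
\ell(h)=\eta\cdot\nabla h(x)-\zeta\cdot\nabla h(y).
\]
If $h$ is a combination of the potentials with bounded coefficients, then $|\ell(h)|\leq C|\cZ(x,\eta)-\cZ(y,\zeta)|$. All functions $h$ below are such combinations.

\smallskip\noindent\textbf{Step 1.} \emph{The case $x_0=y_0\in\Omega$.} By Lemma \ref{runge}, choose the potentials so that $(\nabla h(x_0),\nabla^2h(x_0))$ can be any pair of a vector and a trace-free symmetric matrix. The same is then true at all $y$ near $x_0$, with uniform bounds.

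If $x\neq y$, let $e=(x-y)/|x-y|$ and let $\mathsf M$ be the trace-free symmetric part of $\eta\otimes e$. Then
\[
\eta\cdot\mathsf Me=\tfrac12|\eta|^2+\big(\tfrac12-\tfrac1d\big)(\eta\cdot e)^2\geq\tfrac12 .
\]
Taking $\nabla h(y)=0$ and $\nabla^2h(y)=\mathsf M$ gives $\ell(h)\geq\frac12|x-y|-C|x-y|^2$. If $\eta\neq\zeta$, taking $\nabla h(y)=(\eta-\zeta)/|\eta-\zeta|$ gives $\ell(h)\geq|\eta-\zeta|-C|x-y|$. These two bounds imply \eqref{E} near $(x_0,x_0)$ with $J=1$.

\smallskip\noindent\textbf{Step 2.} \emph{The case $x_0\neq y_0$.} Near an interior point, put $\nabla^\flat h=\nabla h$. Near a boundary point, put
\[
\nabla^\flat h=\nabla h+(\delta^{-1}-1)(\nabla\delta\cdot\nabla h)\nabla\delta .
\]
Since $\partial_nh=0$, the quotient $\delta^{-1}\nabla\delta\cdot\nabla h$ is the average of the second normal derivative along the normal segment. Thus $\nabla^\flat h$ is Lipschitz up to the boundary. There its tangential part is $\nabla_{\partial\Omega}h$ and its normal component is $-\Delta_{\partial\Omega}h$.

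By Lemma \ref{runge}, choose the potentials so that $(\nabla^\flat h(x_0),\nabla^\flat h(y_0))$ can be any element of $\R^{2d}$. This again persists nearby. Take $\nabla^\flat h(x)=\eta$ and $\nabla^\flat h(y)=0$. Then $\ell(h)\geq\delta(x)|\eta|^2$, and \eqref{E} holds near $(x_0,y_0)$ with $J=1$.

The surjectivity properties used in Steps 1 and 2 are open conditions. Hence both estimates hold, with uniform constants and neighborhoods, under small local $C^3$ perturbations of the functions and of the boundary, provided the functions remain harmonic with zero normal derivative.

\smallskip\noindent\textbf{Step 3.} \emph{The half-space.} Write $X=(X',X_d)$ and consider the compact set
\[
\mathcal S=\big\{(X,Y):X'=0,\ X_d\geq0,\ Y_d\geq0,\ \max\{X_d,|X-Y|\}=1\big\}.
\]
For the domain $\{X_d>0\}$, each pair in $\mathcal S$ is of the type in Step 1 or Step 2. We claim that the required surjectivity holds for the harmonic polynomials that are even in $X_d$.

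By the Runge-Walsh theorem \cite{Ga}, a function harmonic near a finite union of disjoint closed balls is a uniform limit there of harmonic polynomials. Since spaces of jets are finite-dimensional, harmonic polynomials attain arbitrary harmonic $2$-jets at finitely many points. Prescribe jets at $X$, $Y$ and their mirror images symmetrically, and take the even part of the resulting polynomial. At a point of the hyperplane, use the even jets spanned by $X_1,\dots,X_{d-1}$ and $X_d^2-X_1^2$, centered at that point. This proves the claim.

By compactness, there is $J$ such that a basis of homogeneous even harmonic polynomials of degrees $1,\dots,J$ satisfies \eqref{E}, with exponent $1$, in a neighborhood of $\mathcal S$. This estimate is stable under the perturbations described above.

\smallskip\noindent\textbf{Step 4.} \emph{The case $x_0=y_0\in\partial\Omega$.} Choose potentials which attain all $J$-jets at $x_0$, and hence at all nearby boundary points, with uniform bounds. For $x,y$ near $x_0$, put $s=\max\{\delta(x),|x-y|\}$. Use Cartesian coordinates centered at the boundary point nearest to $x$, with the last axis along the inner normal.

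Let $\pi$ be one of the basis polynomials, of degree $j\leq J$. Take $h$ whose trace, as a function of the tangential coordinates, has the $J$-jet $\pi(\cdot,0)$. The first non-zero homogeneous term in the Taylor series of $h$ is harmonic and has zero normal derivative on the tangent plane. Such a polynomial is determined by its trace on that plane, so this term is $\pi$. Consequently $s^{-j}h(sX)=\pi(X)+O(s)$ in $C^3$ on bounded sets.

The rescaled boundary is locally $O(s)$-close to the hyperplane in $C^3$, and $(x/s,y/s)$ is $O(s)$-close to $\mathcal S$. For small $s$, Step 3 therefore shows that one of these functions $h$ satisfies
\[
s^{1-j}|\ell(h)|\geq C^{-1}\frac{\delta(x)}s\min\Big\{1,\frac{|x-y|}s+|\eta-\zeta|\Big\}.
\]
Since $\delta(x)\leq s\leq1$ and $j\leq J$, this gives \eqref{E}.
\end{proof}

These profiles are fixed until the end of the proof of Theorem \ref{thm1}.

\subsection{An extension operator}
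Let $\mathcal A^k$ be the space of complex functions in $C^k(\R^{2d})$ supported in $\overline\Omega\times\{1\leq|\eta|\leq4\}$. Fix a real $\theta\in C_c^\infty(\R^m)$ supported in $B_1$ and equal to $1$ near $\overline{B_{1/2}}$.

\begin{lemma}\label{ext}
There are an integer $M$ and a linear map $\cE:\mathcal A^M\to C^1(\R^m)$, preserving real functions, such that $\cE F$ is supported in a fixed ball and
\[
(\cE F)\circ\cZ=F\ \text{ on }\Omega\times\R^d,\qquad \cE F(0)=0,\qquad\nabla\cE F(0)=0.
\]
Moreover, $|\cE F|_L\leq C_L|F|_{ML}$ for every integer $L\geq1$ and $F\in\mathcal A^{ML}$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} \emph{One small ball.} Let $a=(x,\eta)$ with $x\in\Omega$ and $1\leq|\eta|\leq4$. Let $0<\kappa\leq\eps\delta(x)^J$, where $\eps$ is a small constant. By \eqref{E},
\begin{equation}\label{Ek}
|\cZ(b)-\cZ(a)|\geq\kappa\min\{1,|b-a|\},\qquad b\in\Omega\times\R^d .
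\end{equation}
Hence the differential of $\cZ$ at $a$ has a left inverse $\mathsf L$ of norm at most $1/\kappa$. On $B_2\subset\R^{2d}$, the map
\[
\Phi(y)=\kappa^{-2}\mathsf L\big(\cZ(a+\kappa^2y)-\cZ(a)\big)
\]
satisfies $\Phi(0)=0$ and $|\nabla\Phi-I|\leq C\kappa\leq\frac12$. Its derivatives of each order are bounded independently of $a$ and $\kappa$. So $\Phi$ is injective, its image contains $B_1$, and $\Phi^{-1}$ obeys bounds of the same kind. For $F$ supported in the ball of radius $\kappa^5$ about $a$, put
\[
\cE_aF(z)=\theta\big(\kappa^{-4}(z-\cZ(a))\big)\,F\Big(a+\kappa^2\Phi^{-1}\big(\kappa^{-2}\mathsf L(z-\cZ(a))\big)\Big).
\]
On the support of the first factor, the argument of $\Phi^{-1}$ has norm at most $\kappa$. Thus $\cE_aF$ is well defined, and $|\cE_aF|_L\leq C_L\kappa^{-4L}|F|_L$.

If $|b-a|\geq\kappa^2$, then $|\cZ(b)-\cZ(a)|\geq\kappa^3$, and $\cE_aF(\cZ(b))=0=F(b)$. If $|b-a|<\kappa^2$, the second factor at $z=\cZ(b)$ equals $F(b)$. When $F(b)\neq0$, the first factor equals $1$, because $|\cZ(b)-\cZ(a)|\leq C\kappa^5$. Hence $(\cE_aF)\circ\cZ=F$. Finally, \eqref{Ek} with $b=(x,0)$ gives $|\cZ(a)|\geq\kappa$, so $\cE_aF$ vanishes near the origin.

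\smallskip\noindent\textbf{Step 2.} \emph{Summation.} Take a smooth dyadic partition of unity of $\Omega$ into layers where $\delta\simeq2^{-j}$, $j\geq0$. Let $\kappa_j$ be a small fixed multiple of $2^{-jJ}$. Refine the $j$-th layer, times the annulus, by a partition of unity into $O(\kappa_j^{-10d})$ pieces. Each piece is supported in a ball as in Step 1 with $\kappa=\kappa_j$, and has $C^L$ norm $O(\kappa_j^{-5L})$. Define $\cE F$ as the sum of the extensions of the corresponding pieces of $F$.

By Taylor's formula, the $C^L$ norm of $F$ on the $j$-th layer is at most $C_L2^{-j(M-1)L}|F|_{ML}$. The contribution of this layer to $|\cE F|_L$ is therefore at most
\[
C_L\,\kappa_j^{-10d-9L}\,2^{-j(M-1)L}|F|_{ML}.
\]
This is summable if $M=(10d+9)J+2$.
\end{proof}

\section{Solvability of the Linear Problem}\label{sec4}

We use the convention $\widehat f(z)=\int e^{iz\cdot c}f(c)\dd c$. The next lemma is the only place where the hypothesis on $r$ enters.

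\begin{lemma}\label{theta}
If $r>1$ is not an odd integer, there is a Schwartz function $\Theta:\R^d\to\R^d$, with $\widehat\Theta$ supported in $\{2\leq|\eta|\leq3\}$, such that
\[
\int_{\R^d}N(\xi)\,\big(g\cdot\Theta(\xi)\big)\dd\xi=g\qquad\text{for all }g\in\R^d .
\]
\end{lemma}

\begin{proof}
The function $|\xi|^{r-1}$ is not a polynomial, so its Fourier transform is not supported at the origin. Being radial and homogeneous, this distribution is non-zero on $\{2<|\eta|<3\}$. Hence there is a real radial Schwartz function $\varrho$, with spectrum in this annulus, such that $\int|\xi|^{r-1}\varrho\neq0$. By integration by parts and rotational symmetry,
\[
\int N_i\,\partial_j\varrho=-\delta_{ij}\,\frac{d+r-1}{d}\int|\xi|^{r-1}\varrho .
\]
A multiple of $\nabla\varrho$ has the required properties.
\end{proof}

\subsection{A perturbation estimate}
Recall the operator $\cT_w$ from \eqref{lin}. For $\psi\in C^{k+1}(\R^m)$, put
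\[
\|\psi\|_{(k)}=\sum_{|\gamma|\leq k+1}\int(1+|c|)^{r+k}|\partial^\gamma\psi(c)|\dd c .
\]

\begin{lemma}\label{pert}
For every $k$ there is $K_k$ with the following property. If $K\geq K_k$, $w\in\cC^K$, $|w|_K\leq1$ and $\|\psi\|_{(k)}<\infty$, then $(\cT_w-\cT_0)\psi$, extended by zero, belongs to $\cC^k$, and
\[
|(\cT_w-\cT_0)\psi|_k\leq C|w|_K\|\psi\|_{(k)} .
\]
\end{lemma}

\begin{proof}
By density we may assume that $\psi\in C_c^\infty(\R^m)$. Taking $y=x$ and $\zeta=0$ in \eqref{E}, we see that $Z^+=Z^\top(ZZ^\top)^{-1}$ is a well-defined right inverse of $Z$. Each of its derivatives is bounded by a constant times a negative power of $\delta$. Since $N$ is of class $C^1$, we have
\begin{align*}
\partial_s\big[N(sw+Zc)\big]&=(Z^+w)\cdot\nabla_c\big[N(sw+Zc)\big],\\
\partial_{x_j}\big[N(sw+Zc)\big]&=\big(Z^+(s\,\partial_jw+\partial_jZ\,c)\big)\cdot\nabla_c\big[N(sw+Zc)\big].
\end{align*}
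The first identity gives
\[
(\cT_w-\cT_0)\psi=-\int_0^1\!\!\int N(sw+Zc)\,(Z^+w)\cdot\nabla\psi(c)\dd c\dd s .
\]
Differentiate up to $k$ times in $x$. Whenever a derivative falls on $N$, use the second identity and integrate by parts in $c$. We obtain integrals of $N(sw+Zc)\,c^{\gamma'}\partial^\gamma\psi$ with $|\gamma'|\leq k$ and $|\gamma|\leq k+1$. Their coefficients are products of derivatives of $Z$, $Z^+$ and $w$ of orders at most $k$, and each product contains a factor coming from $w$. That factor is at most $C\delta^{K-k}|w|_K$.

For large $K$, all derivatives up to order $k$ are thus continuous in $\Omega$ and bounded by $C\delta\,|w|_K\|\psi\|_{(k)}$. This proves the lemma.
\end{proof}

\subsection{Compactly supported solutions}

\begin{theorem}\label{rep}
Let $r>1$ not be an odd integer. There are integers $k$ and $K\geq k+3$, and constants $\eps_0\in(0,1]$ and $C$, with the following property. If $w\in\cC^K$, $|w|_K\leq\eps_0$ and $g\in\cC^k$, there is a real continuous function $\phi$ supported in $B_1\subset\R^m$ such that
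\begin{equation}\label{repeq}
\cT_w\phi=g\ \text{ in }\Omega,\qquad\int\phi\dd c=0,\qquad\int c\,\phi\dd c=0,\qquad\|\phi\|_\infty\leq C|g|_k .
\end{equation}
\end{theorem}

\begin{proof}
Choose, in this order, integers
\[
k>M(2r+2m+1),\qquad L>2(r+m+k+1),\qquad K\geq\max\{M(L+1),K_k,k+3\}.
\]

\noindent\textbf{Step 1.} \emph{Decomposition of $g$.} Let $\varphi\in C_c^\infty(\R^d)$ be supported in $B_1$, with integral $1$ and vanishing moments of orders $1,\dots,k$. For $0<\rho\leq1$, put $\varphi_\rho=\rho^{-d}\varphi(\cdot/\rho)$ and
\begin{equation}\label{moll}
I_\rho g=\varphi_\rho*\big(\mathbf 1_{\{x\in\Omega:\ \operatorname{dist}(x,\partial\Omega)>2\rho\}}\,g\big)\in C_c^\infty(\Omega)^d .
\end{equation}
Let $g_0=I_1g$ and $g_j=I_{2^{-j}}g-I_{2^{1-j}}g$ for $j\geq1$. Then $g=\sum g_j$ uniformly, and
\begin{equation}\label{gj}
|g_j|_l\leq C_l\,2^{j(l-k)}|g|_k\qquad\text{for all }l\geq0 .
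\end{equation}
Indeed, convolution with $\varphi_\rho-\varphi_{2\rho}$ annihilates polynomials of degree at most $k$, and $|g|\leq C\rho^k|g|_k$ within distance $4\rho$ of $\partial\Omega$.

\smallskip\noindent\textbf{Step 2.} \emph{A solution without the support condition.} Let $\chi(\eta)$ be a real smooth function supported in $\{1\leq|\eta|\leq4\}$ and equal to $1$ on $\{2\leq|\eta|\leq3\}$. Put
\[
W=\cE\big(\chi(\eta)\,\eta\cdot w(x)\big),\qquad F_j(x,\eta)=g_j(x)\cdot\widehat\Theta(\eta),\qquad\lambda_j=4^{Mj}.
\]
The function $W$ is real. For small $\eps_0$, Lemma \ref{ext} gives $|W|_{L+1}\leq1$ and $|\nabla W|\leq\frac14$. Define
\[
\phi_j(c)=(2\pi)^{-m}\lambda_j^{r+m}\int_{\R^m}e^{-i\lambda_j(z\cdot c+W(z))}\,\cE F_j(z)\dd z .
\]
By Lemma \ref{ext} and \eqref{gj},
\begin{equation}\label{sup}
\|\phi_j\|_\infty\leq C\lambda_j^{r+m}2^{j(M-k)}|g|_k=C2^{j(M(2r+2m+1)-k)}|g|_k .
\end{equation}
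For $|c|\geq\frac12$ we have $|c+\nabla W|\geq|c|/2$. Integrating by parts $L$ times (\cite[Theorem 7.7.1]{Ho}), we get, for such $c$ and $|\gamma|\leq k+1$,
\begin{equation}\label{tail}
|\partial^\gamma\phi_j(c)|\leq C\lambda_j^{r+m+k+1}(\lambda_j|c|)^{-L}\,2^{jML}|g|_k=C2^{jM(2(r+m+k+1)-L)}|c|^{-L}|g|_k .
\end{equation}
Both bounds are summable in $j$.

By Fourier inversion,
\[
\widehat{\phi_j}(z)=\lambda_j^r\,e^{-i\lambda_jW(z/\lambda_j)}\,\cE F_j(z/\lambda_j).
\]
This function and its gradient vanish at the origin, so $\int\phi_j=0$ and $\int c\,\phi_j=0$. Fix $x\in\Omega$. The image of the measure $\phi_j\dd c$ under the map $c\mapsto w(x)+Z(x)c$ has the Fourier transform
\[
e^{i\eta\cdot w(x)}\,\widehat{\phi_j}(\cZ(x,\eta))=\lambda_j^r\,g_j(x)\cdot\widehat\Theta(\eta/\lambda_j).
\]
Here we used that $\cZ$ is linear in $\eta$, and that $\lambda_jW(\cZ(x,\eta/\lambda_j))=\eta\cdot w(x)$ whenever $\widehat\Theta(\eta/\lambda_j)\neq0$. The image measure therefore has the density $\lambda_j^{r+d}g_j(x)\cdot\Theta(\lambda_j\xi)$. By the homogeneity of $N$ and Lemma \ref{theta},
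\[
\cT_w\phi_j(x)=\int N(\xi)\,\lambda_j^{r+d}\,g_j(x)\cdot\Theta(\lambda_j\xi)\dd\xi=g_j(x).
\]
By \eqref{sup} and \eqref{tail}, the function $\phi^0=\operatorname{Re}\sum_j\phi_j$ satisfies all four conditions in \eqref{repeq}. Its tail $\psi=(1-\theta)\phi^0$ satisfies
\begin{equation}\label{tail2}
|\partial^\gamma\psi(c)|\leq C(1+|c|)^{-L}|g|_k,\qquad|\gamma|\leq k+1 .
\end{equation}

\smallskip\noindent\textbf{Step 3.} \emph{Moving the tail into the unit ball.} The functions $1,s,s^r$ are linearly independent on $(\frac12,1)$. So there are $\varpi_0,\varpi_1,\varpi_r\in C_c^\infty(\frac12,1)$ with $\int\varpi_l(s)s^{l'+m-1}\dd s=\delta_{ll'}$ for $l,l'\in\{0,1,r\}$. Put
\[
\psi^\sharp(c)=\sum_{l\in\{0,1,r\}}\varpi_l(|c|)\int_0^\infty\psi\Big(\frac{sc}{|c|}\Big)s^{l+m-1}\dd s .
\]
By \eqref{tail2}, $|\psi^\sharp|_{k+1}+\|\psi^\sharp-\psi\|_{(k)}\leq C|g|_k$. In polar coordinates one sees that $\psi^\sharp-\psi$ has zero integral against every continuous function which is positively homogeneous of degree $0$, $1$ or $r$. In particular, $\cT_0(\psi^\sharp-\psi)=0$.

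Set $\mathcal Rg=\theta\phi^0+\psi^\sharp=\phi^0+(\psi^\sharp-\psi)$. This function is linear in $g$, is supported in $B_1$, and satisfies the last three conditions in \eqref{repeq}. Furthermore,
\[
\cT_w\mathcal Rg=g+(\cT_w-\cT_0)(\psi^\sharp-\psi).
\]
By Lemma \ref{pert}, the last term belongs to $\cC^k$ and has norm at most $C\eps_0|g|_k$. For small $\eps_0$, the operator $\cT_w\mathcal R$ is thus invertible on $\cC^k$, with inverse of norm at most $2$. The function $\phi=\mathcal R(\cT_w\mathcal R)^{-1}g$ has all the required properties.
\end{proof}

\section{The Nonlinear Problem}\label{sec5}

In the first two subsections, $r$ is not an odd integer and $k,K,\eps_0$ are those of Theorem \ref{rep}. We fix $u_0\in\Hq$ and a divergence-free $u_1\in\cC^K$. Multiplying $R$ by a constant, we may assume that $|u_1|_K\leq R$ and $\|u_0-u_1\|_q\leq R$. Constants may depend on $R$, but not otherwise on $u_0$ and $u_1$.

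For a function $\psi$ on $\R^m$, let $[\psi]_\Lambda$ be the measure $\Lambda^{-m}\psi(c/\Lambda)\dd c$. By homogeneity,
\begin{equation}\label{scale}
\int N(v+Zc)\dd[\psi]_\Lambda(c)=\Lambda^r\,\cT_{v/\Lambda}\psi .
\end{equation}

\subsection{Making the target an equilibrium}
Fix an even probability density $\Psi\in C_c^\infty(B_2)$ and $\psi_0>0$ with $\Psi\geq2\psi_0$ on $B_1$. Since $N$ is odd, $\cT_0\Psi=0$. For large $\Lambda_0\geq1$, put $w=u_1/\Lambda_0$ and
\[
g_*=\beta^{-1}\Lambda_0^{-r}\big(\mu\Delta u_1-\nabla\cdot(u_1\otimes u_1)-\alpha u_1\big)-\cT_w\Psi .
\]
By Lemma \ref{pert}, $g_*\in\cC^k$ and $|g_*|_k\leq C/\Lambda_0$. Fix $\Lambda_0$, depending on $R$, so large that $|w|_K\leq\eps_0$ and that the solution of $\cT_w\phi_*=g_*$ given by Theorem \ref{rep} satisfies $\|\phi_*\|_\infty\leq\psi_0$. Then $\Psi+\phi_*$ is non-negative, and at least $\psi_0$ on $B_1$. By \eqref{scale},
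\[
\nu_*:=[\Psi+\phi_*]_{\Lambda_0}\in\cP(2\Lambda_0),\qquad\cG(u_1,\nu_*)=\mu\Delta u_1 .
\]
Hence $u_1$ is a stationary solution of \eqref{av} with $\nu_s=\nu_*$.

\subsection{Exact controllability}

\begin{lemma}\label{step}
There are $\tau_0\in(0,\frac12]$, $\eps_1>0$ and $C_1$ with the following property. Let $0<\tau\leq\tau_0$ and $0<E\leq R$, and let $v_0\in\Hq$ satisfy $\|v_0-u_1\|_q\leq E$. Then there is $c\in C_c^\infty((0,\tau);\R^m)$ such that the solution with $v(0)=v_0$ exists on $[0,\tau]$ and
\[
\sup_{[0,\tau]}\|v-u_1\|_q\leq C_1E,\qquad\|v(\tau)-u_1\|_q\leq\frac E2,\qquad
|c|\leq\Lambda:=\begin{cases}2\Lambda_0&\text{if }E\leq\eps_1\tau^{k+3},\\ C_1\tau^{-k-3}&\text{otherwise.}\end{cases}
\]
\end{lemma}

\begin{proof}
\textbf{Step 1.} \emph{The desired force.} Let $y_0=v_0-u_1$ and $g=\tau^{-2}I_\tau y_0$, with $I_\tau$ as in \eqref{moll}. By Young's inequality and $q>d$,
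\[
\|I_\tau y_0\|_q\leq CE,\qquad|g|_k\leq C\tau^{-k-3}E .
\]
We also have $\|y_0-I_\tau y_0\|_\X\leq C\tau E$. This follows by duality from $\|f-I_\tau^*f\|_{q'}\leq C\tau\|\nabla f\|_{q'}$ for $f\in W_0^{1,q'}(\Omega)$, which combines the usual mollifier estimate with Hardy's inequality. Put
\[
y(t)=S(t)y_0-\int_0^{\min\{t,\tau^2\}}S(t-s)Pg\dd s .
\]
Then $\|y(t)\|_q\leq C_0E$ on $[0,\tau]$, for a constant $C_0\geq1$. Moreover,
\[
y(\tau)=S(\tau)P(y_0-I_\tau y_0)+\tau^{-2}\int_0^{\tau^2}\big(S(\tau)-S(\tau-s)\big)PI_\tau y_0\dd s ,
\]
so \eqref{semi} gives $\|y(\tau)\|_q\leq C(\tau^{1/4}+\tau)E$.

\smallskip\noindent\textbf{Step 2.} \emph{Producing the force by the drag.} We find $\nu^\sharp\in\cP(\Lambda)$ such that
\begin{equation}\label{H}
\|\cG(v,\nu^\sharp)-\cG(v,\nu_*)-g\|_\X\leq E\qquad\text{whenever }\|v-u_1\|_q\leq(C_0+1)E .
\end{equation}
Such fields $v$ lie in a fixed bounded subset of $\Hq$. We use that $N:L^q\to L^{q/r}\subset\X$ is Lipschitz on bounded sets.

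Suppose first that $E\leq\eps_1\tau^{k+3}$. Theorem \ref{rep} gives $\phi$ with $\beta\Lambda_0^r\cT_w\phi=g$ and $\|\phi\|_\infty\leq C\eps_1$. For small $\eps_1$ this bound is at most $\psi_0$, so $\nu^\sharp=\nu_*+[\phi]_{\Lambda_0}$ belongs to $\cP(2\Lambda_0)$. By \eqref{scale}, the left-hand side of \eqref{H} equals
\[
\beta\Lambda_0^r\|(\cT_{v/\Lambda_0}-\cT_w)\phi\|_\X\leq C\|\phi\|_\infty\|v-u_1\|_q\leq C\eps_1E .
\]
This gives \eqref{H} if $\eps_1$ is small.

In the other case, apply Theorem \ref{rep} with $0$ in place of $w$ to get $\phi$ with $\beta\cT_0\phi=g$. The function $\psi=\phi+\|\phi\|_\infty\mathbf 1_{B_1}$ is non-negative and satisfies
\[
\beta\cT_0\psi=g,\qquad\int c\,\psi\dd c=0,\qquad\|\psi\|_\infty\leq C\tau^{-k-3}E=C\Lambda E/C_1 .
\]
For large $C_1$ we have $\Lambda\geq2\Lambda_0$ and $\iota:=\Lambda^{-r}\int\psi\leq CE/C_1\leq1$. Thus
\[
\nu^\sharp=(1-\iota)\nu_*+\Lambda^{-r}[\psi]_\Lambda\in\cP(\Lambda).
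\]
The left-hand side of \eqref{H} is now
\[
\beta\Big\|(\cT_{v/\Lambda}-\cT_0)\psi-\iota\int N(v+Zc)\dd\nu_*\Big\|_\X\leq C\big(\Lambda^{-1}\|\psi\|_\infty+\iota\big)\leq CE/C_1 .
\]
This gives \eqref{H} if $C_1$ is large. We also take $C_1\geq C_0+2$.

\smallskip\noindent\textbf{Step 3.} \emph{The trajectory.} Let $\nu_s=\nu^\sharp$ for $s<\tau^2$ and $\nu_s=\nu_*$ afterwards. Let $\bar v$ solve \eqref{av} with $\bar v(0)=v_0$. Subtracting the equation for $u_1$, we find
\[
\bar v(t)-u_1-y(t)=-\int_0^tS(t-s)P\Big[\cG(\bar v(s),\nu_s)-\cG(u_1,\nu_*)-\mathbf 1_{\{s<\tau^2\}}g\Big]\dd s .
\]
As long as $\|\bar v-u_1\|_q\leq(C_0+1)E$, the bracket has norm at most $CE$ in $\X$. This follows from \eqref{H} and the Lipschitz property of $\cG(\cdot,\nu_*)$, so $C$ does not depend on $\tau$ or $\Lambda$. By \eqref{semi},
\[
\|\bar v(t)-u_1-y(t)\|_q\leq C\tau^{1/4}E .
\]
For small $\tau_0$, a continuity argument shows that $\bar v$ exists on $[0,\tau]$, stays within $(C_0+1)E$ of $u_1$, and satisfies $\|\bar v(\tau)-u_1\|_q\leq E/4$. Lemma \ref{relax} with $\eps=E/4$ completes the proof.
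\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $j_0=\lceil\max\{1,T\}/\tau_0\rceil$. For $j\geq0$, put
\[
t_j=\frac{Tj}{j_0+j},\qquad\tau_j=t_{j+1}-t_j=\frac{Tj_0}{(j_0+j)(j_0+j+1)},\qquad E_j=2^{-j}R .
\]
All these intervals have length at most $T/j_0$, so Lemma \ref{step} applies to each of them. Starting from $u_0$, apply it successively on $[t_j,t_{j+1}]$ with $E=E_j$. We obtain a control $c\in C^\infty([0,T);\R^m)$, zero near each $t_j$, and a solution on $[0,T)$ with
\[
\|v(t)-u_1\|_q\leq C_12^{-j}R\qquad\text{for }t_j\leq t\leq t_{j+1}.
\]
Since $E_j$ decays exponentially and the lengths decay only polynomially, we have $E_j\leq\eps_1(t_{j+1}-t_j)^{k+3}$ for all large $j$. Hence $|c|\leq2\Lambda_0$ near $T$, and $c$ is bounded. Setting $v(T)=u_1$ makes $v$ continuous on $[0,T]$. Both sides of \eqref{mild} are continuous in $t$, so the equation also holds at $t=T$. Thus $u_1$ is reachable.

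Finally, let $T\leq1$. Then $j_0$ does not depend on $T$, and $t_{j+1}-t_j\geq T/(C(j+1)^2)$. The second case of Lemma \ref{step} can occur only when $j\leq C\log(2/T)$. For these $j$ we have $t_{j+1}-t_j\geq T^2/C$. Therefore $\|c\|_\infty\leq CT^{-2(k+3)}\leq CT^{-2K}$.
\end{proof}

\subsection{Analyticity of the final state}

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $B$ be a ball with center $x_0$ and $\overline B\subset\Omega\setminus\overline\omega$. The velocity $u=v+Zc$ is solenoidal in $B$, and
\[
\mathcal N(u):=\big(u\otimes u,\ \alpha u+\beta N(u)\big)\in L^\infty(0,T;L^{q_0}(B)).
\]

\noindent\textbf{Step 1.} \emph{Localization.} Let $\Gamma$ be the heat kernel of $\partial_t-\mu\Delta$ in $\R^d$. The Oseen kernel
\[
\mathcal O(z,t)=\Gamma(z,t)I+\mu\int_t^\infty\nabla^2\Gamma(z,s)\dd s
\]
is entire in $z$. If $|\operatorname{Im}z|\leq\frac12(|\operatorname{Re}z|+\sqrt t)$, then $\operatorname{Re}(z\cdot z)\geq\frac12(|\operatorname{Re}z|^2-t)$. Hence $|\nabla^j\Gamma(z,s)|\leq C_j(|\operatorname{Re}z|+\sqrt s)^{-d-j}$ for $s\geq t$. For such $(z,t)$ in a bounded set, the kernel $\mathcal K=-(\nabla\mathcal O,\mathcal O)$ therefore satisfies
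\begin{equation}\label{oseen}
|\mathcal K(z,t)|\leq C\big(|\operatorname{Re}z|+\sqrt t\big)^{-d-1}.
\end{equation}
Let
\[
U(x,t)=\int_0^t\!\!\int_B\mathcal K(x-y,t-s)\,\mathcal N(u(y,s))\dd y\dd s
\]
be the solution of the Stokes system in $\R^d$ with force $-\nabla\cdot(\mathbf 1_Bu\otimes u)-\mathbf 1_B(\alpha u+\beta N(u))$. The $L^{q_0'}$ norm in space of the bound in \eqref{oseen} is $Ct^{-1/2-d/(2q_0)}$, which is integrable because $q_0>d$. So $U$ is continuous on $\overline B\times[0,T]$.

The field $H=u-U\in L^\infty(0,T;L^q(B))$ is solenoidal, and its curl solves the heat equation in $B\times(0,T)$. Apply the interior analytic estimates for the heat equation to $\operatorname{curl}H$, and then those for the Laplacian to $-\Delta H=\operatorname{curl}\operatorname{curl}H$. They show that, for almost every $t\in(T/2,T)$, the field $H(\cdot,t)$ extends holomorphically to a fixed complex neighborhood of $x_0$, with a uniform bound.

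Since $Z$ is harmonic in $B$, the same holds for $v-U=H-Zc$. This field is continuous in time with values in $L^q(B)$. By Montel's theorem, $v-U$ is continuous near $(x_0,T)$, and $v(T)-U(\cdot,T)$ is analytic near $x_0$. In particular, $v$ is continuous near $(x_0,T)$ and $u$ is bounded there.

\smallskip\noindent\textbf{Step 2.} \emph{The parameter trick.} Let $Q'=\overline{B'}\times[t_0,T]$, where $B'$ is a small ball about $x_0$ and $t_0$ is close to $T$. Assume that
\begin{equation}\label{hol}
N\text{ extends holomorphically to a neighborhood of the essential range of }u|_{Q'}.
\end{equation}
We show that $U(\cdot,T)$, and hence $v(T)$, is analytic near $x_0$.

Take a smooth real function $\chi$ supported in $B'\times(t_0,T]$ with $\chi(x_0,T)=1$. Write $f_\zeta(x,t)=f(x+\chi(x,t)\zeta,t)$. For small real $\zeta$, the map $y\mapsto y+\chi(y,s)\zeta$ is a diffeomorphism of $B$. Changing variables, we see that $V=U_\zeta|_{Q'}$ satisfies
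\begin{equation}\label{fix}
V(x,t)=\int_0^t\!\!\int_B\mathcal K_\zeta(x,t,y,s)\,\mathcal N(\tilde u(y,s))\dd y\dd s,\qquad(x,t)\in Q'.
\end{equation}
Here $\tilde u=V+H_\zeta$ on $Q'$, $\tilde u=u$ elsewhere, and
\[
\mathcal K_\zeta(x,t,y,s)=\mathcal K\big(x-y+(\chi(x,t)-\chi(y,s))\zeta,\ t-s\big)\big(1+\zeta\cdot\nabla\chi(y,s)\big).
\]
We have $|\chi(x,t)-\chi(y,s)|\leq C(|x-y|+\sqrt{t-s})$. So for small complex $\zeta$, \eqref{oseen} gives $|\mathcal K_\zeta|\leq C(|x-y|+\sqrt{t-s})^{-d-1}$. These kernels thus define a holomorphic family of bounded operators from $L^\infty(0,T;L^{q_0}(B))$ to $C(Q')$. The map $\zeta\mapsto H_\zeta\in L^\infty(Q')$ is holomorphic by Step 1.

By \eqref{hol}, the right-hand side of \eqref{fix} is then a holomorphic function of $(\zeta,V)\in\mathbb C^d\times C(Q';\mathbb C^d)$ near $(0,U)$. Its derivative in $V$ at this point is a Volterra operator whose kernel, integrated in $y$, is at most $C(t-s)^{-1/2}$. Such an operator has spectral radius zero. By the implicit function theorem, \eqref{fix} has a unique solution near $U$, and it depends holomorphically on $\zeta$. For small real $\zeta$ this solution is $U_\zeta$, because $U_\zeta\to U$ uniformly. Evaluating at $(x_0,T)$ shows that $U(x_0+\zeta,T)$ is analytic in $\zeta$.

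\smallskip\noindent\textbf{Step 3.} \emph{Conclusion.} If $r$ is an odd integer, then $N$ is a polynomial and \eqref{hol} always holds. This proves (i).

Suppose now that $c(t)\to c_T$. By Step 1, the field $u_T=v(T)+Zc_T$ is continuous in $\Omega\setminus\overline\omega$, and $u(x,t)\to u_T(x_0)$ as $(x,t)\to(x_0,T)$. If $u_T(x_0)\neq0$, then \eqref{hol} holds for small $Q'$, and $v(T)$ is analytic near $x_0$. In the interior of the zero set of $u_T$, the field $v(T)=-Zc_T$ is harmonic. The union of these two open sets is dense in $\Omega\setminus\overline\omega$, which proves (ii).
\end{proof}

\end{document}
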